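# Accelerated All-Time Feasible Allocation over Sparse Networks with Arbitrary Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource allocation algorithm is all-time feasible if the allocations add up to the demand after every round, whichever links fail. Over uniformly connected networks, the best known guarantee for such algorithms is quadratic in the number $n$ of agents. We break this barrier on sparse physical networks. Links may fail and recover arbitrarily, provided that those working in each window of $B$ rounds connect the agents. With $m$ physical links, relative error $\varepsilon$ is reached in $O(Bm^{15/8}\log(1/\varepsilon))$ rounds. With treewidth $w$, it is reached in $O(Bw^2n\log n\log(1/\varepsilon))$ rounds. Conversely, on some networks of maximum degree three, every all-time feasible algorithm needs $\Omega(Bn^{3/2}\log(1/\varepsilon))$ rounds, although $Bn$ rounds suffice without feasibility.

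**Index Terms:** Distributed allocation, all-time feasibility, link failures, treewidth, lower bounds.

## I. Introduction

Economic dispatch and workload scheduling divide a fixed demand among networked agents. The allocation is in use while it is being optimized, so it should meet the demand at every instant. Doostmohammadian and Aghasi [1] ask for three properties together: all-time feasibility, tolerance of uniformly connected networks, and acceleration. They prove feasibility and asymptotic convergence of a continuous-time signum dynamics. Acceleration is supported by simulation, and the discrete-time version can leave a residual. This paper asks whether the three properties are provably compatible.

Existing guarantees fall into two groups. The first consists of Laplacian-gradient and balancing methods [2]–[5], which are feasible by construction. The best general rate is due to Doan and Olshevsky [4], building on [6]. It is $O(Bn^2\log(1/\varepsilon))$ rounds times the condition number of the costs, and they leave its improvement open. The second group accelerates consensus or allocation by restricting the failures. The graph must be fixed [7], contain a permanent connected subgraph [8], or change slowly [9]. Quadratic lower bounds are known for smooth memoryless updates [10] and for matching-based load balancing [11], [12]. The latter lets the adversary connect any pair of agents.

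In a physical system the set of possible links, called the *footprint*, is usually sparse. We show that this alone permits acceleration, however often links switch and however long they stay down.

1. On a footprint with $m$ links, $O(Bm^{15/8}\log(1/\varepsilon))$ rounds suffice (Theorem 1). This is subquadratic for all bounded-degree and all planar footprints.
2. On a footprint of treewidth $w$, $O(Bw^2n\log n\log(1/\varepsilon))$ rounds suffice (Theorem 2). This is nearly linear for rings, ladders, and radial networks with a bounded number of tie lines.
3. Some footprints of maximum degree three and treewidth at most $w$ require $\Omega(Bwn\log(1/\varepsilon))$ rounds, for $w$ up to order $\sqrt n$ (Theorem 3). This holds for all feasible algorithms, including randomized ones with unlimited memory and messages.

To our knowledge, (1) and (2) are the first subquadratic guarantees for all-time feasible allocation under unrestricted link failures. Neither has a residual or depends on a condition number. Our algorithms assume more than [1], [4]: agents know the footprint and $B$, and forward everything they know, including their costs. The lower bound holds in the same model.

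Several ingredients have precedents. Flooding in dynamic networks is standard [13], and our ledgers resemble running sums [14]. The invariant in Lemma 6 is of the kind used for the Slide protocol and adversarial load balancing [15], [16]. Separators were used for offline temporal exploration in [17]. The lower bound combines the reordering adversary of [11], [12] with coordinated-attack reasoning [18].

## II. Problem Formulation and Preliminaries

**Notation:** $\mathbf 1_v$ is the unit vector of node $v$. A flow $\mathbf g$ assigns a signed amount to each link, and $\operatorname{div}\mathbf g$ is the vector of net outflows. Executing $\mathbf g$ changes $\mathbf x$ to $\mathbf x-\operatorname{div}\mathbf g$. A path from $u$ to $v$ is identified with its unit flow, whose divergence is $\mathbf 1_u-\mathbf 1_v$.

**Problem:** The agents solve
$$
\min_{\mathbf x}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i=b. \tag{1}
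$$
The costs are strictly convex and a minimizer $\mathbf x^*$ exists. Agent $i$ initially knows $f_i$ and $x_i(0)$, and $\mathbf x(0)$ is feasible. As in [1], box constraints may be included as penalties. We measure the error by $\|\mathbf x(k)-\mathbf x^*\|_1$.

**Network:** The footprint $H$ is a connected graph with $n\ge2$ labeled nodes and $m$ links. In each round an arbitrary set of links is *up*. The endpoints of an up link exchange one message each, and nothing crosses the other links. Rounds are grouped into *windows* of $B$ rounds. Let $G_t$ be the graph of links that are up at least once in window $t$.

**Assumption 1.** Every $G_t$ is connected.

**Definition 1.** An algorithm is *all-time feasible* if $\sum_i x_i(k)=b$ for every round $k$, every input and every pattern of up links, whether or not Assumption 1 holds.

**Remark 1.** Under Assumption 1, all agents can learn $\mathbf x^*$ in $(n-1)B$ rounds and jump to it together. That algorithm is not all-time feasible, because one overdue link can make only some agents jump. The Laplacian-gradient updates of [1], [4] do satisfy Definition 1.

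In our algorithms each message contains all that its sender knows. The *$t$-record* of $v$ is its knowledge at the end of window $t$. For a subgraph $R\subseteq H$, a node $i$ of $R$ *sees window $t$ in $R$* if it holds the $t$-records of all nodes in its component of $G_t\cap R$.

**Lemma 1.**

(a) Under Assumption 1, all agents hold all $t$-records at the end of window $t+n-1$.

(b) At the end of any window $\tau$, the number of windows $t\le\tau$ that $i$ does not see in $R$ is less than $|V(R)|$.

*Proof.* For (a), connectivity enlarges the set of agents holding a given record in every window, until it contains everyone.

For (b), let $S_t$ be the set of nodes of $R$ whose $t$-record $i$ holds at the end of window $\tau$. Then $i\in S_t\subseteq S_{t-1}$. If window $t$ is not seen, some link of $G_t\cap R$ joins $u\in S_t$ to $v\notin S_t$. During that window $v$ sent its $(t-1)$-record to $u$, so $v\in S_{t-1}\setminus S_t$. This can happen at most $|V(R)|-1$ times. ∎

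Part (b) does not require $R$ to be connected at any time. It bounds how many windows are missing, although each may stay missing for long.

## III. The Proposed Accelerated Algorithms

### A. Stages and ledgers

Both algorithms run in *stages*. A stage opens with $n-1$ windows without transfers. By Lemma 1(a), all agents then know the error $\boldsymbol\xi=\mathbf x-\mathbf x^*$, whose entries sum to zero. If $\boldsymbol\xi=0$, they do nothing.

We construct stages that halve $\|\mathbf x-\mathbf x^*\|_1$ and never let it exceed $2\|\boldsymbol\xi\|_1$. If a stage has $T$ windows, it follows that
$$
\|\mathbf x(k)-\mathbf x^*\|_1\le 2^{\,1-\lfloor k/(BT)\rfloor}\,\|\mathbf x(0)-\mathbf x^*\|_1. \tag{2}
$$

Knowing $\boldsymbol\xi$ does not tell the agents which links will be available, so they choose routes in hindsight. A *plan* assigns to each window $t$ a flow supported on $G_t$. One endpoint of each link, its *owner*, keeps a *ledger*. At the start of a window, the owner adds up the planned amounts on that link that it can determine from its records. It subtracts what the ledger has already executed and announces the difference. Both endpoints execute this difference in the first round of the window in which the link is up. Ledgers are reset between stages.

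The *debt* of a link is the amount planned for it in completed windows, minus the amount its ledger has executed.

**Lemma 2.**

(a) An algorithm whose transfers are computed from the two messages exchanged over an up link is all-time feasible.

(b) Suppose that each planned amount on a link is at most $\gamma$ in absolute value. Suppose also that, at the end of each window, the owner can determine all but at most $M-1$ of these amounts. Then the debt never exceeds $M\gamma$ in absolute value.

*Proof.* In (a), both endpoints apply the same amount with opposite signs. For (b), consider the latest window in which the link was up. The ledger then executed all earlier amounts except at most $M-1$. That window adds at most one more amount, and later windows add none. ∎

An agent that lacks information prescribed below says so in its messages, and the affected transfer is omitted. Thus (a) applies to both algorithms. The rest of this section uses Assumption 1.

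### B. Sparse footprints

The first algorithm runs a diffusion and pumps extra resource along the long chains on which diffusion is slow. Each node pumps only within a small set fixed in advance, so Lemma 1(b) controls its debts. A node that obstructs pumping must have drifted far from its earlier value, and we turn that drift into progress too.

Replace each agent by a path of copies, one for each incident link. Links between copies are always up. The new footprint has $\nu=2m$ nodes, maximum degree three, and at most $3\nu/2$ links. Place $\xi_i$ on one copy of agent $i$. An agent's error is the sum of its copies' errors, so it suffices to bound the $\ell_1$ error on the copies.

Choose units so that $\|\boldsymbol\xi\|_1=12\nu$, and set
$$
K=\lceil3\nu^{3/8}\rceil,\qquad h=1/K,\qquad r=\nu^{1/4}h,\qquad p=\lceil\sqrt\nu\,\rceil .
$$
Then $\nu^{-3/8}/4\le h\le r$ and $rph\le2/9$.

Let $\psi(a)=a^2/2$ for $|a|\le1$, and $\psi(a)=|a|-1/2$ otherwise. Its derivative $\phi$ clips to $[-1,1]$. The potential $\Psi(\mathbf y)=\sum_v\psi(y_v)$ satisfies
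$$
\|\mathbf y\|_1-\nu/2\le\Psi(\mathbf y)\le\|\mathbf y\|_1. \tag{3}
$$
Since $\psi$ is convex and $\phi$ is 1-Lipschitz, we have $\psi(a)\ge\psi(c)+\phi(c)(a-c)+\frac12(\phi(a)-\phi(c))^2$. Averaging this for $a$ and $a'$, with $c=(a+a')/2$, gives
$$
\tfrac12\psi(a)+\tfrac12\psi(a')-\psi\!\left(\tfrac{a+a'}2\right)\ge\tfrac18\big(\phi(a)-\phi(a')\big)^2. \tag{4}
$$

The rest of the stage consists of *phases*. A phase starts from a zero-sum vector $\mathbf y$ known to everyone, initially $\boldsymbol\xi$. It has $\nu$ working windows, numbered $t=1,\dots,\nu$, followed by $\nu$ windows in which only the ledgers act.

**Diffusion.** With $L_t$ the Laplacian of $G_t$, the nodes compute
$$
\mathbf z(1)=\mathbf y,\qquad \mathbf z(t+1)=\mathbf z(t)-\tfrac1{10}L_t\mathbf z(t).
$$
The links of $G_t$ split into five matchings, and this update is the mean of the five corresponding pair-averaging operations. It therefore preserves the sum and does not increase the $\ell_1$ norm. By (4),
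$$
\Psi(\mathbf z(t+1))\le\Psi(\mathbf z(t))-\frac{Q_t}{20},\qquad
Q_t=\sum_{\{i,j\}\in G_t}\big(\phi(z_i(t))-\phi(z_j(t))\big)^2. \tag{5}
$$

**Bands.** For $\ell=1,\dots,K$, define
$$
J_\ell=((\ell-1)h,\ell h),\qquad U_\ell=\{v:\operatorname{dist}(\phi(y_v),J_\ell)\le r\}.
$$
Call band $\ell$ *light* if $|U_\ell|\le16\nu r$. Each node lies in at most $2r/h+2\le4r/h$ of the sets $U_\ell$. Hence at least $3K/4$ bands are light.

**Pumping.** For each light band, consider the components of the subgraph of $G_t$ induced by $\{v\in U_\ell:z_v(t)\in J_\ell\}$. A component *pumps* if it has at least $p$ nodes with values in the top third of $J_\ell$ and at least $p$ in the bottom third. In that case, pair off $p$ nodes of each kind. Route $h/6$ from the upper to the lower node of each pair, along a path in the component. All choices follow a fixed rule.

Let $\mathbf g(t)$ be the total flow, and put $\tilde{\mathbf z}(t)=\mathbf z(t)-\operatorname{div}\mathbf g(t)$. The components are disjoint, so $\mathbf g(t)$ is at most $ph/6$ on every link. Pumping is not fed back into the diffusion.

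**Update.** The next phase starts from
$$
\mathbf y^+=\frac12\mathbf y+\frac1{2\nu}\sum_{t=1}^{\nu}\tilde{\mathbf z}(t)
=\mathbf y-\sum_{t=1}^{\nu}\frac{\nu-t}{20\nu}L_t\mathbf z(t)-\sum_{t=1}^\nu\frac{\operatorname{div}\mathbf g(t)}{2\nu}. \tag{6}
$$
Everyone knows $\mathbf y^+$ by then, by Lemma 1(a). The two sums on the right are executed as follows:

- When link $\{i,j\}$ is first up in window $t$, it transfers $(\nu-t)(z_i(t)-z_j(t))/(20\nu)$ from $i$ to $j$.
- The flow $\mathbf g(t)/(2\nu)$ is the plan for the ledgers.

At the end of a phase, the actual error is therefore $\mathbf y^+$ plus the divergence of the debts.

**Lemma 3.** The divergence of the debts always has $\ell_1$ norm at most $2\nu$.

*Proof.* Fix an owner $i$ and a phase. The sets $U_\ell$ are preimages of intervals of equal length. So the union of the light ones containing $i$ is the union of at most two of them, and has at most $32\nu r$ nodes. Let $R$ be the subgraph it induces.

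If $R$ is empty, nothing is pumped through $i$ in this phase. Otherwise, any pumping component containing $i$ lies in its component of $G_t\cap R$. So $i$ can determine $\mathbf g(t)$ on its links whenever it sees window $t$ in $R$. All amounts from earlier phases are already known.

Lemmas 1(b) and 2(b) bound each debt by $32\nu r\cdot ph/(12\nu)=8rph/3$. The divergence thus has norm at most $2\cdot(3\nu/2)\cdot8rph/3\le16\nu/9$. ∎

**Lemma 4.** Every phase satisfies $\Psi(\mathbf y^+)\le\Psi(\mathbf y)$. If $\Psi(\mathbf y)\ge3\nu$, then $\Psi(\mathbf y^+)\le\Psi(\mathbf y)-c\nu^{1/8}$ for an absolute constant $c>0$.

*Proof.* Let $N_t$ be the number of pumping components in window $t$. Each pumped pair differs by at least $h/3$ and stays where $\psi$ is quadratic. It therefore lowers $\Psi$ by at least $h^2/36$.

Call $v$ a *stray* in window $t$ if $z_v(t)\in J_\ell$ and $v\notin U_\ell$ for some $\ell$. Let $O_t$ be the number of strays. A stray is not moved by pumping, so $|\phi(y_v)-\phi(\tilde z_v(t))|>r$.

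The vector $\mathbf y^+$ is the mean of the midpoints of $\mathbf y$ and $\tilde{\mathbf z}(t)$. Convexity and (4) give
$$
\Psi(\mathbf y)-\Psi(\mathbf y^+)\ge\frac1\nu\sum_{t=1}^\nu\left[\frac{\Psi(\mathbf y)-\Psi(\mathbf z(t))}2+\frac{ph^2}{72}N_t+\frac{r^2}8O_t\right]. \tag{7}
$$
All terms are nonnegative, which proves the first claim.

Now suppose $\Psi(\mathbf y)\ge3\nu$, and put $\Gamma=\nu h/(1440p)$. If $\Psi(\mathbf z(\nu/2+1))\le\Psi(\mathbf y)-\Gamma$, the last $\nu/2$ terms of (7) give a decrease of at least $\Gamma/4$.

Otherwise, (5) gives $\sum_{t\le\nu/2}Q_t<20\Gamma$, and $\Psi(\mathbf z(t))>2\nu$ for all $t\le\nu/2$. A zero-sum vector with all entries at most $1$ has $\ell_1$ norm at most $2\nu$. Hence, for each such $t$, the graph $G_t$ contains a path from a node with value above $1$ to a node with negative value.

Let $Q_{t,\ell}$ be the sum, over links $\{i,j\}$ of $G_t$, of the squared length of the part of $J_\ell$ between $z_i(t)$ and $z_j(t)$. Then $\sum_\ell Q_{t,\ell}\le Q_t$. Call $(t,\ell)$ *steep* if $Q_{t,\ell}\ge h^2/(9p)$. Among pairs with $t\le\nu/2$, fewer than $180p\Gamma/h^2=\nu K/8$ are steep, while at least $3\nu K/8$ have $\ell$ light. So at least $\nu K/4$ pairs are light and not steep.

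Fix one of them. The path has a subpath that starts at a value at least $\ell h$, ends at a value at most $(\ell-1)h$, and has all inner values in $J_\ell$. Suppose fewer than $p$ inner nodes lie in the top third of $J_\ell$. Their values cut that third into at most $p$ intervals, each spanned by a single link. Cauchy–Schwarz then gives $Q_{t,\ell}\ge(h/3)^2/p$, a contradiction. The same holds for the bottom third.

Consequently, either an inner node is a stray, or the inner nodes lie in one component that pumps. Thus $\sum_t(N_t+O_t)\ge\nu K/4$, and (7) gives a decrease of at least
$$
\frac K4\min\left\{\frac{ph^2}{72},\frac{r^2}8\right\}\ge\frac{\sqrt\nu\,h}{288}.
$$
Both this quantity and $\Gamma/4$ are at least a constant times $\sqrt\nu\,h\ge\nu^{1/8}/4$. ∎

**Theorem 1.** For every footprint with $m$ links there is a deterministic all-time feasible algorithm that, under Assumption 1, satisfies (2) with $T=O(m^{15/8})$.

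*Proof.* Initially $\Psi\le12\nu$. By Lemma 4, a fixed number $O(\nu^{7/8})$ of phases brings $\Psi$ below $3\nu$. By (3) and Lemma 3, the actual error then has norm at most $3.5\nu+2\nu<\|\boldsymbol\xi\|_1/2$. Each phase lasts $2\nu$ windows.

It remains to bound the error during a phase. The diffusion transfers executed so far turn $\mathbf y$ into a convex combination of vectors of norm at most $\|\mathbf y\|_1\le12.5\nu$. This also holds in mid-window, when only a subgraph of $G_t$ has acted. The planned pumping contributes at most $\nu h/12$, and the debts at most $2\nu$. The total is below $2\|\boldsymbol\xi\|_1$. ∎

### C. Footprints of small treewidth

The second algorithm routes through a fixed hierarchy of subgraphs. Each subgraph queues requests at its boundary and serves them by a signum-type rule: one unit moves from the longest queue to the shortest, whatever their difference.

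Let $H$ have treewidth $w$, and put $W=w+1$. We use the following standard fact [19, Ch. 7]. For a graph of treewidth at most $w$ and any node set $X$, the nodes can be covered by sets $V_1,V_2$ such that:

- $|V_1\cap V_2|\le W$;
- no link joins $V_1\setminus V_2$ to $V_2\setminus V_1$;
- $|X\setminus V_j|\le2|X|/3$ for $j=1,2$.

Build a binary tree of *regions*. The root is $H$, at depth zero, with boundary $\partial H=\emptyset$. A region with at most $12W$ nodes is a leaf. Split any other region $R$ using $X=V(R)$ at even depth and $X=\partial R$ at odd depth. Its children $R_1,R_2$ have node sets $V_1,V_2$ and partition the links of $R$, with links inside $V_1\cap V_2$ given to $R_1$. Set
$$
\partial R_j=\big(\partial R\cup(V_1\cap V_2)\big)\cap V_j .
$$

**Lemma 5.** Every region has $|\partial R|\le6W$, and $\sum_{R\text{ not a leaf}}|V(R)|=O(n\log n)$.

*Proof.* By induction, boundaries have size at most $5W$ at even depth and $6W$ at odd depth, because $\frac23\cdot6W+W=5W$.

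A split at even depth multiplies the number of nodes by at most $3/4$, so the depth is $O(\log n)$. The quantity $\max\{|V(R)|-W,0\}$ is at least the sum of the corresponding quantities of the two children. Its total at any depth is therefore at most $n$. For a non-leaf it is at least $11|V(R)|/12$. ∎

We first plan one unit per window from a node $s$ to a node $s'$. The *ports* of $R$ are the nodes of $(\partial R\cup\{s,s'\})\cap V(R)$, at most $7W$ in number. In window $t$, each region has *services*, which are paths between its ports, at most one in each component of $G_t\cap R$.

**Services.** The root's service is a path from $s$ to $s'$ in $G_t$. In any other region, each port holds an estimate, defined below, computed at the end of window $t-1$. In each component containing a port, let $v^+$ and $v^-$ be the ports with the largest and smallest estimates. The service is a path from $v^+$ to $v^-$, empty if they coincide. In a non-leaf region, including the root, choose a path with the fewest switches between links of the two children. Break all ties by a fixed rule.

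**Arrivals.** The maximal subpaths of a service that lie in a child are *arrivals* at that child. Their endpoints are ports of the child.

Each component of the child's part of $G_t$ receives at most one arrival. Indeed, it lies in one component of the parent, so all its arrivals come from one service. If there were two, we could join them inside the child's component and erase loops, obtaining a path with fewer switches.

**Backlogs.** For a non-root region, let $\mathbf q_R(t)$ be the total divergence of its arrivals minus that of its services, over windows up to $t$. This vector is supported on the ports and sums to zero.

A port estimates its own entry by adding the contributions of those windows that it sees in the *parent* of $R$. It can compute these contributions, since the records show both the component and the estimates that were used. One window changes an entry by at most $2$. If the parent has $M$ nodes, Lemma 1(b) shows that every estimate is within $2M$ of the true entry.

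**Lemma 6.** If the parent of $R$ has $M$ nodes, then $\|\mathbf q_R(t)\|_1\le49W^2(M+1)$ for all $t$.

*Proof.* Consider a component with an arrival from $a$ to $a'$. If there is no arrival, take $a=a'=v^+$. The backlog changes by
$$
(\mathbf 1_a-\mathbf 1_{a'})-(\mathbf 1_{v^+}-\mathbf 1_{v^-})=(\mathbf 1_a-\mathbf 1_{v^+})+(\mathbf 1_{v^-}-\mathbf 1_{a'}).
$$
This consists of two unit moves, from $v^+$ to $a$ and from $a'$ to $v^-$. Neither goes to a port with a larger estimate. Perform all moves one at a time. Different components have disjoint ports, so just before any move from $u$ to $v$,
$$
q_u-q_v\ge-4M-2. \tag{8}
$$

Let $R$ have $P$ ports, and put $\beta(j)=(2M+2)j(P-j)$. Write $q(S)=\sum_{v\in S}q_v$. We claim that $q(S)\le\beta(|S|)$ for every set $S$ of ports, after every move.

The claim holds initially. The sum $q(S)$ increases only under a move from some $u\notin S$ to some $v\in S$. Just before that move, apply the claim to $S\cup\{u\}$ and to $S\setminus\{v\}$ and add:
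$$
2q(S)+q_u-q_v\le2\beta(|S|)-(4M+4).
$$
By (8), $q(S)\le\beta(|S|)-1$, so the move preserves the claim.

Finally, $\|\mathbf q_R\|_1=2\max_S q(S)\le(M+1)P^2$. ∎

**Theorem 2.** For every footprint of treewidth $w$ there is a deterministic all-time feasible algorithm that, under Assumption 1, satisfies (2) with $T=O(w^2n\log n)$.

*Proof.* Let the plan $\mathbf g(t)$ be the sum of the services of all leaves. Each service of a non-leaf is the sum of the arrivals it creates. Telescoping down the tree gives
$$
t(\mathbf 1_s-\mathbf 1_{s'})=\sum_{R\ne H}\mathbf q_R(t)+\operatorname{div}\sum_{\tau\le t}\mathbf g(\tau).
$$
By Lemmas 5 and 6, the backlogs have total norm $O(W^2n\log n)$.

Each link belongs to one leaf and is planned to carry at most one unit per window. Its owner can determine that amount whenever it sees the window in this leaf. Lemmas 1(b) and 2(b) bound its debt by $12W$. Also, treewidth $w$ implies $m\le wn$.

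Hence there is an integer $\Lambda=O(W^2n\log n)$, depending only on $H$, with the following property. At any round, if $t$ windows are complete, the divergence of the executed flow is within $\Lambda$ of $t(\mathbf 1_s-\mathbf 1_{s'})$ in $\ell_1$ norm.

By a fixed rule, match surpluses to deficits to write
$$
\boldsymbol\xi=\sum_j\alpha_j(\mathbf 1_{s_j}-\mathbf 1_{s_j'}),\qquad \alpha_j>0,\qquad \sum_j\alpha_j=\|\boldsymbol\xi\|_1/2 .
$$
Run all these pairs in parallel for $\Lambda$ windows, scaling the transfers of pair $j$ by $\alpha_j/\Lambda$. When $t\le\Lambda$ windows are complete, the error is within $\|\boldsymbol\xi\|_1/2$ of $(1-t/\Lambda)\boldsymbol\xi$. This gives both required properties of a stage. ∎

The two constructions are summarized below.

> **Algorithm 1: One stage of accelerated allocation**
>
> **Input:** $H$, $B$, $f_i$, and the current $x_i$.
>
> 1. Forward all records for $n-1$ windows and compute $\boldsymbol\xi$.
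> 2. Run the phases of Section III-B or the region services of Section III-C, continuing to forward records.
> 3. Throughout step 2, execute the announced ledger amount when a link is first up in a window. In Section III-B, also execute its diffusion transfer.
> 4. Reset the ledgers and start the next stage.

## IV. The Limits of Acceleration

We now show that sparsity does not remove the cost of feasibility. In this section agents may have unlimited computation and shared randomness, and may detect up links before sending. A randomized algorithm must satisfy Definition 1 for every value of its random seed.

**Footprint.** Fix an even $\kappa\ge4$ and an integer $D\ge2\kappa$. There are $\kappa$ clusters, indexed by $A=1,\dots,\kappa$. Each has two *rails*, indexed by $\sigma\in\{0,1\}$. Rail $\sigma$ of cluster $A$ is the path $(A,\sigma,1),\dots,(A,\sigma,\kappa)$. A connecting path with $D$ inner nodes joins $(A,0,1)$ to $(A,1,1)$. For $A\ne A'$, a *cross link* joins $(A,\sigma,A')$ to $(A',\sigma,A)$.

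This graph has $n=\kappa(2\kappa+D)$ nodes and maximum degree three. Its treewidth is at most $4\kappa$. To see this, replace each connecting path by one link, and use the bags $\{(A,\sigma,j):A+j\in\{d,d+1\}\}$. Each has at most $4\kappa$ nodes, and subdividing links again preserves the bound.

**Schedule.** Links are up only in the first round of each window. In these rounds all links inside clusters are up. Group the windows into *epochs* of $D$ windows.

Let $\rho_1$ be the natural order of the clusters. Given an order $\rho_s$, let the matching $M_s$ join the clusters in positions $j,j+1$ for all $j\equiv s\pmod2$, using rail $s\bmod2$. Obtain $\rho_{s+1}$ by swapping each matched pair independently with probability $1/2$.

The cross links up in epoch $s$ are $M_s\cup M_{s+1}$. They join all consecutive positions of $\rho_{s+1}$, so Assumption 1 always holds.

Fix an input, a seed and a round $k$. Let $X_A^s$ be the total allocation of cluster $A$ at round $k$, in the modified schedule where the matchings after $M_s$ never come up. It depends on the schedule only through $\rho_1,\dots,\rho_s$. For $S=\lceil k/(DB)\rceil$, the vector $X^{S+1}$ gives the actual cluster totals.

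**Lemma 7.** If $M_s$ joins $A$ and $A'$, then $X_A^s+X_{A'}^s=X_A^{s-1}+X_{A'}^{s-1}$. If $A$ is unmatched in $M_s$, then $X_A^s=X_A^{s-1}$.

*Proof.* Consider schedules that use $M_1,\dots,M_{s-1}$ and an arbitrary subset of $M_s$. Once $M_s$ starts, the only other cross links still in use are those of $M_{s-1}$. They remain up for at most $D$ more active rounds. They lie on the opposite rails, at distance greater than $D$ from every endpoint of $M_s$.

The messages on those links therefore do not depend on the chosen subset. Consequently, the states in $A\cup A'$ depend only on whether their own link of $M_s$ is present. Unmatched clusters are unaffected.

Now add only that link. All other clusters keep their totals, so feasibility forces the total of $A\cup A'$ to stay the same. ∎

**Theorem 3.** On this footprint, for every all-time feasible algorithm and every round $k$, there are quadratic costs with $\mathbf x^*\ne\mathbf x(0)$ and a fixed schedule satisfying Assumption 1 such that
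$$
\mathbb E\|\mathbf x(k)-\mathbf x^*\|_1\ge\frac14\exp\!\left(-\frac{12k}{Bn\kappa}\right)\|\mathbf x(0)-\mathbf x^*\|_1 .
$$
In particular, $D=2\kappa$ gives a lower bound of $\Omega(Bn^{3/2}\log(1/\varepsilon))$ rounds for relative error $\varepsilon\le1/8$.

*Proof.* Fix the seed. Take $b=0$, $\mathbf x(0)=0$ and $f_i(x)=(x-a_i)^2/2$, with private parameters $a_i$.

With no cross links, $X_A^0$ depends only on the parameters in $A$. These totals sum to zero for every $\mathbf a$. Varying one cluster at a time shows that $X^0$ does not depend on $\mathbf a$.

Let $X_A^*$ be the optimal total of cluster $A$. Let $Y_s(j)$ be the expectation, over the swaps, of $X_A^s-X_A^*$ for the cluster $A$ in position $j$ of $\rho_{s+1}$. The swaps producing $\rho_{s+1}$ are independent of $\rho_1,\dots,\rho_s$. Lemma 7 therefore gives
$$
Y_s=P_sY_{s-1},
$$
where the symmetric matrix $P_s$ averages positions $j,j+1$ for $j\equiv s\pmod2$.

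Let $\mu_s(j)$ be the member of $\{j-1,j\}$ with the parity of $s$, and put $\theta_s(j)=\cos(\pi\mu_s(j)/\kappa)$. The cosine addition formula gives
$$
P_s\theta_{s+1}=\cos(\pi/\kappa)\,\theta_s,
$$
including at unmatched end positions. Hence
$$
\langle\theta_{S+2},Y_{S+1}\rangle=\cos^{S+1}(\pi/\kappa)\,\langle\theta_1,Y_0\rangle. \tag{9}
$$

The values of $\mu_1$ are $1,1,3,3,\dots,\kappa-1,\kappa-1$. Thus $\sum_j\theta_1(j)=0$ and $\sum_j\theta_1(j)^2=\kappa/2$. Set $a_i=\pm\theta_1(A)$ for $i\in A$, using one uniformly random global sign. Then $\mathbf x^*=\mathbf a$, the initial error has norm at most $n$, and
$$
\langle\theta_1,Y_0\rangle=\langle\theta_1,X^0\rangle\mp n/2 .
$$
The absolute value of this expression has mean at least $n/2$ over the sign.

Since $|\theta_{S+2}(j)|\le1$, equation (9) shows that the mean of $\|\mathbf x(k)-\mathbf x^*\|_1$ over the sign and the swaps is at least $(n/2)\cos^{S+1}(\pi/\kappa)$. This holds for every seed. Averaging over seeds, some fixed sign and schedule attain the bound in expectation.

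The statement follows from $S+1\le k/(DB)+2$, $\cos^2(\pi/\kappa)\ge1/2$, $\cos(\pi/\kappa)\ge e^{-6/\kappa^2}$ and $D\ge n/(2\kappa)$. ∎

## V. Conclusions

All-time feasibility, uniform connectivity and acceleration are provably compatible on every footprint with $O(n)$ links. In units of $B\log(1/\varepsilon)$, the optimal worst-case time satisfies the following bounds.

| Footprints | Lower bound | Upper bound |
|---|---|---|
| $O(n)$ links | $\Omega(n^{3/2})$ | $O(n^{15/8})$ |
| Treewidth at most $w$, with $16\le w\le\sqrt n$ | $\Omega(wn)$ | $O(w^2n\log n)$ |

For bounded treewidth, the dependence on $n$ is optimal up to one logarithm. The other gaps remain open, and we conjecture that both lower bounds are tight up to logarithmic factors. Our results count rounds only. It is also open whether these rates can be reached with short messages, or with hard box constraints enforced at every iterate.
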